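\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{When Features Replace Copies:\\ Serial Dictatorship in Multi-Dimensional Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random serial dictatorship (RSD) when objects are feature vectors and utilities are linear. RSD is known to approach the envy-free and ordinally efficient probabilistic serial mechanism when every object has many copies. We determine when this happens without copies. For catalogs of $n$ objects, the two mechanisms give all but a vanishing fraction of agents asymptotically the same distribution of utility, at every preference profile, if and only if the largest number of objects in convex position is $o(n)$. For random catalogs in a $d$-dimensional ball, the threshold is $d\sim2\ln n/\ln\ln n$. In fixed dimension we also identify the limiting utilities whenever either side of the market has a density. With isotropic preferences and features spread evenly over a smooth, positively curved convex body, the set of unassigned objects shrinks by Gauss curvature flow.
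\end{abstract}

\section{Introduction}

Apartments, jobs and second-hand goods are allocated in markets with many objects, no two of them identical. What the objects share is a short list of attributes. Aldridge \cite{Aldridge} models such a market by giving object $j$ a feature vector $f_j$ and agent $i$ a vector of weights $u_i$, with utility $u_i\cdot f_j$, and matches the two sides by sorting along one spectral direction. That sort is manipulable. Its strategyproof baseline, random serial dictatorship (RSD), does about as well in the simulations of \cite{Aldridge}, but is not analyzed there. This paper asks what the feature structure does for RSD.

\subsection{The Challenge of Distinct Objects}

Under RSD, an agent can envy another's lottery, and the lotteries can be stochastically dominated. The probabilistic serial mechanism (PS) has neither defect, but is manipulable \cite{BM}. Where the two mechanisms nearly agree, a designer can run RSD and deliver nearly the outcome of PS with exact incentives.

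A large catalog with few features contains many similar objects. It is tempting to treat similar objects as copies and appeal to large-market theory. But agents choose on the basis of arbitrarily small differences, and their choices change what is left for others. Section~\ref{sec:cylinder} shows that with three features this can separate the two mechanisms by a constant amount of utility at every market size. Our question is therefore: \emph{for which catalogs do features do the work of copies, and what is the limiting outcome?}

\subsection{Existing Approaches}

Che and Kojima \cite{CK} prove that RSD and PS converge to each other when the set of object types is fixed and the number of copies of each type grows. Their theorem does not cover unit capacities \cite{HLC}, the case used in all the experiments of \cite{Aldridge}. Nor can a bound in terms of the number of types answer our question. A square grid of $n$ points and a circle of $n$ points both have $n$ types, and we will see that the answer is positive for the first and negative for the second.

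\subsection{Our Approach}

An agent with linear utility can always choose a vertex of the convex hull of the remaining objects. The objects in demand at any moment are thus in convex position. If all such sets are small, demand is always concentrated on a small part of the catalog, and we show that this forces the mechanisms together. If one such set is large, we construct agents who first uncover it and then compete for it in small groups. Following the convex hull through time gives the limit.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A necessary and sufficient condition on the catalog} (Theorem~\ref{thm:main}). RSD and PS are asymptotically equivalent at all profiles, in the sense of Definition~\ref{def:gap}, exactly when the largest subset in convex position has size $o(n)$. The dimension may vary arbitrarily with $n$.
\item \textbf{A sharp threshold in the number of features} (Corollary~\ref{cor:threshold}). For uniform random catalogs in a ball, equivalence holds exactly when $d\,n^{-2/d}\to0$. In fixed dimension it holds for every bounded catalog after a small random perturbation (Proposition~\ref{prop:random}).
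\item \textbf{The large-market limit} (Theorems~\ref{thm:limit} and~\ref{thm:flow}). If either features or preferences have a limiting density, both mechanisms have the same limiting utilities. In the uniform case these are given by Gauss curvature flow.
\item \textbf{Two examples} (Section~\ref{sec:examples}). The density assumption cannot be dropped, and in isotropic markets RSD gains about $d$ times as much over a random assignment as the spectral sort does, or more.
\end{enumerate}

\section{Related Literature}

\subsection{Random Assignment in Large Markets}

Bogomolnaia and Moulin \cite{BM} introduced PS. We use the description of RSD by independent arrival times from \cite{CK}. Liu and Pycia \cite{LP} extend asymptotic equivalence to a class of mechanisms in which no small group can substantially affect the other agents. Manea \cite{Manea} shows that with many distinct objects, RSD is ordinally inefficient at almost all profiles. Kojima and Manea \cite{KM}, and recently Nguyen \cite{Nguyen}, give conditions on capacities under which truthful reporting is optimal in PS. Our condition also concerns only supply, but it allows every capacity to be one. To our knowledge, no earlier work characterizes the catalogs on which RSD and PS agree.

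\subsection{Convex Geometry}

Our estimate for random catalogs uses the polytope approximation of Bronshtein and Ivanov \cite{BI}. In fixed dimension, a bound of the same order without the logarithm follows from B\'ar\'any's work on convex position \cite{Barany}; we need explicit dependence on $d$. The scale $n\approx d^{d/2}$ is also the known threshold for the volume of a random polytope in a ball \cite{BKT}.

\subsection{Curvature Flows}

Firey \cite{Firey} proposed Gauss curvature flow as a model of a stone worn down from random directions. Ishii and Mikami \cite{IM} approximate the planar flow by a random evolution of polygons. Calder and Smart \cite{CS} prove that repeatedly deleting \emph{all} vertices of a random point cloud converges to motion by the $1/(d+1)$ power of Gauss curvature. Serial dictatorship deletes one vertex at a time, favoring sharp ones, and we obtain the first power.

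The closest work to Section~\ref{sec:limit} is by Bogachev and Kolesnikov \cite{BK}. They construct a transport map with convex level sets, prove it unique when both measures have positive densities on convex domains, and connect it to Gauss curvature flow. Our serial plans are that transport in different coordinates. We add the convergence of the discrete mechanisms, and a uniqueness statement that needs only one density and no condition on supports.

\section{Model and Definitions}

\subsection{The Market}

There are $n$ agents and $n$ objects. The \emph{catalog} is $F=(f_1,\dots,f_n)$ with $f_j\in\R^d$. Each distinct vector is a \emph{type}, and objects of the same type are \emph{copies}; this covers arbitrary capacities. Agent $i$ has a unit vector $u_i$, as in the normalization of \cite{Aldridge}, and utility $u_i\cdot f_j$ for object $j$. We write $\B$ for the unit ball and $\Sp$ for the unit sphere.

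Ties are broken lexicographically by feature vector and then by index, giving a strict order $\succ_i$. An agent's best object in any set is then a vertex of that set's convex hull, and all agents order the copies of a type alike.

\subsection{The Two Mechanisms}

\begin{definition}[RSD]
Agents draw independent uniform arrival times $t_i\in[0,1]$. An object is available at time $t$ if it has not been taken strictly before $t$. On arrival, each agent takes her best available object. We write $R_{ij}$ for the probability that $i$ takes $j$.
\end{definition}

\begin{definition}[PS]
Each object has mass one. At each time $s\in[0,1)$, agent $i$ eats her best unexhausted object $p_i(s)$ at unit speed. We write $P_{ij}$ for the mass of $j$ that she eats.
\end{definition}

Both procedures also make sense with fewer agents. In the second, we may replace agents by \emph{classes}, where class $a$ has one preference order and a real speed $w_a\ge0$, with $\sum_aw_a\le n$. Let $z_j(t;w)$ be the mass of $j$ left at time $t\le1$. The following monotonicity facts are standard.

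\begin{lemma}[Monotonicity]\label{lem:mono}
(1) In RSD with fixed arrival times, deleting agents can only enlarge the available set at any time. (2) If $w\le w'$, then $z(t;w')\le z(t;w)$. For all $w,w'$, we have $\|z(t;w)-z(t;w')\|_1\le t\|w-w'\|_1$.
\end{lemma}
\begin{proof}
(1) Suppose an agent takes her best object from each of two sets $L\subseteq L'$. Her choice from $L'$ either lies outside $L$ or is also her choice from $L$. So the inclusion persists, and we induct over arrivals.

(2) Suppose some object is exhausted earlier under $w$ than under $w'$. Choose such an object $j$ with the earliest exhaustion time $\tau$ under $w$. Before $\tau$, everything exhausted under $w$ is exhausted under $w'$, while $j$ remains in both runs. Hence every class eating $j$ under $w$ eats it at least as fast under $w'$. So $j$ is exhausted by time $\tau$ under $w'$, a contradiction. The same comparison now applies to any object until it is exhausted under $w'$, giving $z(t;w')\le z(t;w)$. The total masses differ by $t\|w-w'\|_1$. For general $w,w'$, compare both with their coordinatewise minimum.
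\end{proof}

\subsection{Equivalence and Convex Position}

\begin{definition}[Gap of a catalog]\label{def:gap}
Let $\delta_i$ be the Kolmogorov--Smirnov distance between the distributions of agent $i$'s utility under the two mechanisms, and let $D(F)$ be its worst-case average:
\[
\delta_i=\sup_{y\in\R}\Big|\sum_{j:\,u_i\cdot f_j\ge y}(R_{ij}-P_{ij})\Big|,
\qquad
D(F)=\sup_{u_1,\dots,u_n}\frac1n\sum_i\delta_i .
\]
\end{definition}

If agent $i$ values objects by any nondecreasing function of $u_i\cdot f_j$ with values in $[0,1]$, her expected values under RSD and PS differ by at most $\delta_i$. A small gap therefore covers every attitude to risk.

\begin{definition}[Convex-position number]
A finite set is in convex position if each of its points is a vertex of its convex hull. We write $\kappa(F)$ for the largest number of types of $F$ in convex position.
\end{definition}

\section{A Criterion for Equivalence}

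\begin{theorem}[Characterization]\label{thm:main}
In every dimension, the following hold.
\begin{enumerate}
\item Every catalog satisfies $D(F)\le(6\kappa(F)/n)^{1/3}$.
\item For every $c\in(0,1]$ there are $c'>0$ and $n_0$, depending only on $c$, such that $n\ge n_0$ and $\kappa(F)\ge cn$ imply $D(F)\ge c'$.
\end{enumerate}
Hence, for any sequence of catalogs with $n\to\infty$, $D(F)\to0$ if and only if $\kappa(F)/n\to0$.
\end{theorem}

For example, a set in convex position meets each line at most twice. The catalog $\{1,\dots,q\}^d$ of all rating vectors therefore has $\kappa\le2q^{d-1}$ and $D\le(12/q)^{1/3}$, whatever $d$ is. Distinct points on an ellipse, however thin, have $\kappa=n$. So the criterion is unrelated to the singular-value diagnostics of \cite{Aldridge}.

\subsection{Sufficiency}

We prove an inequality valid for arbitrary strict preferences. It runs the mechanisms on shifted clocks and averages over the shift, a device reminiscent of Kuznetsov's error estimate for conservation laws \cite{Kuznetsov}.

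\begin{lemma}[Overlap inequality]\label{lem:overlap}
At every profile, $\sum_i\delta_i^3\le6\sum_{i,j}R_{ij}P_{ij}$.
\end{lemma}
\begin{proof}
Let $T_j$ be the time at which RSD assigns $j$, and let $e_j(s)$ be the mass of $j$ eaten in PS by time $s$. Let $r_i(t)$ be the best object for $i$ available at time $t$ in the run of RSD with $i$ deleted. The function $r_i$ is independent of $t_i$, and $i$ receives $r_i(t_i)$. Put
\[
N_\succ(t,s)=\sum_i\Pr[\,r_i(t)\succ_ip_i(s)\,],
\]
and define $N_\prec$ and $N_=$ in the same way. Then $\iint_{[0,1]^2}N_==\sum_{i,j}R_{ij}P_{ij}$.

\emph{Delaying PS.} Fix $s<1$ and $\theta\in[0,1-s]$. Let $\phi(t)=\min\{s,(t-\theta)_+\}$ and $Y=\sum_je_j(\phi(T_j))$. We count $Y$ in two ways. An object that $i$ prefers to $p_i(\phi(t))$ is exhausted at time $\phi(t)$. Summing over the agents who take the objects in RSD gives
\[
\E Y\ge\int_0^1N_\succ(t,\phi(t))\,dt
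\ge\int_0^sN_\succ(\sigma+\theta,\sigma)\,d\sigma+\int_{s+\theta}^1N_\succ(t,s)\,dt .
\]
Summing over the agents who eat them in PS gives
\[
Y=\sum_i\int_0^s\one[T_{p_i(\sigma)}>\sigma+\theta]\,d\sigma .
\]
By Lemma~\ref{lem:mono}, the event in this integral implies $r_i(\sigma+\theta)\succeq_ip_i(\sigma)$. So $\E Y\le\int_0^s(N_\succ+N_=)(\sigma+\theta,\sigma)\,d\sigma$, and therefore
\[
\int_{s+\theta}^1N_\succ(t,s)\,dt\le\int_0^sN_=(\sigma+\theta,\sigma)\,d\sigma .
\]
Integrating over $\theta$ and then over $s$ yields
\begin{equation}\label{eq:plus}
\iint_{t>s}(t-s)N_\succ(t,s)\,dt\,ds\le\iint_{t>s}N_=(t,s)\,dt\,ds .
\end{equation}

\emph{Advancing PS.} Fix $t<1$ and $\theta\in[0,1-t]$, and let $Y'=\sum_{j:T_j<t}(1-e_j(T_j+\theta))$. The object taken by $i$ contributes only if $t_i<t$ and $r_i(t_i)\preceq_ip_i(t_i+\theta)$. So $\E Y'\le\int_0^t(N_\prec+N_=)(\sigma,\sigma+\theta)\,d\sigma$. Since every object is fully eaten by time one,
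\[
Y'=\sum_i\int_\theta^1\one[T_{p_i(s)}<\min\{t,s-\theta\}]\,ds .
\]
By Lemma~\ref{lem:mono}, $r_i(x)\prec_ip_i(s)$ implies $T_{p_i(s)}<x$. Hence
\[
\E Y'\ge\int_0^tN_\prec(\sigma,\sigma+\theta)\,d\sigma+\int_{t+\theta}^1N_\prec(t,s)\,ds .
\]
Cancelling and integrating over $\theta$ and $t$ yields
\begin{equation}\label{eq:minus}
\iint_{t<s}(s-t)N_\prec(t,s)\,dt\,ds\le\iint_{t<s}N_=(t,s)\,dt\,ds .
\end{equation}

\emph{One agent's contribution.} Let $H=\{j:u_i\cdot f_j\ge y\}$ attain $\delta_i$. Both $p_i$ and $r_i$ worsen with time, so they lie in $H$ on initial intervals, of lengths $x$ and $\Theta$ respectively. Thus $\delta_i=|\E\Theta-x|$. If $\Theta>x$, then $r_i(t)\succ_ip_i(s)$ on the triangle $x<s<t<\Theta$. If $\Theta<x$, then $r_i(t)\prec_ip_i(s)$ on the triangle $\Theta<t<s<x$. The integral of $|t-s|$ over either triangle is $|\Theta-x|^3/6$. So agent $i$ contributes at least $\E|\Theta-x|^3/6\ge\delta_i^3/6$ to the sum of the left sides of \eqref{eq:plus} and \eqref{eq:minus}.
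\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
The objects being eaten at time $s$ have distinct types, all vertices of the convex hull of the unexhausted objects. There are thus at most $\kappa(F)$ of them. The columns of $R$ sum to one, and $P_{ij}$ is at most the length of time during which $j$ is being eaten. Therefore
\[
\sum_{i,j}R_{ij}P_{ij}\le\sum_j\max_iP_{ij}\le\int_0^1\big|\{p_1(s),\dots,p_n(s)\}\big|\,ds\le\kappa(F).
\]
Apply Lemma~\ref{lem:overlap} and Jensen's inequality.
\end{proof}

\begin{remark}[A diagnostic]
At a given profile, the average of the $\delta_i$ is at most $(\frac6n\sum_j\max_iP_{ij})^{1/3}$. One run of PS computes this bound, without computing $R$ or $\kappa$.
\end{remark}

\subsection{Necessity}

A large set in convex position may lie deep inside the catalog. We use most of the agents to clear the objects in front of it, at speeds chosen so that they all finish together. The other agents form small classes, each aimed at one point of the set. PS usually gives that point entirely to its class, whereas in RSD the whole class may arrive too late.

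\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Set
\[
\beta=c/2,\qquad\lambda=\beta/100,\qquad\epsilon=\beta\lambda^2/3,\qquad\alpha=\epsilon e^{-2/\epsilon}.
\]
Fewer than $\beta n$ types have more than $1/\beta$ copies. So there is a set $S$ of at least $\beta n$ types in convex position, each with at most $1/\beta$ copies. For $s\in S$, choose a unit vector $v_s$ whose inner product is maximized over $S$ only at $s$. After a small perturbation, $v_s$ also gives different utilities to all types of $F$. Let $H_s=\{j:v_s\cdot f_j>v_s\cdot s\}$. No $H_s$ contains an object whose type is in $S$.

\emph{Step 1: a sparse cover.} Order $S$ greedily, so that the $k$th element maximizes the number $\ell_k$ of objects in its set $H_s$ that are not covered by earlier sets. Then $\sum_k\ell_k\le n$, while $\sum_{\alpha n\le k\le\epsilon n}\epsilon n/k=(2+o(1))n$. For large $n$ there is thus an integer $m\in[\alpha n,\epsilon n]$ with $m\ell_m\le\epsilon n$. Let $A$ consist of the first $m$ elements, and put
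\[
H=\bigcup_{a\in A}H_a,\qquad g=\big\lceil(\ell_m+1/\beta)/\lambda\big\rceil .
\]
The greedy choice gives $|H_s\setminus H|\le\ell_m$ for every $s\in S$. Moreover,
\[
m\le gm\le\frac{3\epsilon n}{\beta\lambda}=\lambda n,\qquad g\le\lambda/\alpha .
\]

\emph{Step 2: the base agents.} Let $W=n-gm-m\ge(1-2\lambda)n$ and $\tau_0=|H|/W$. Since $|H|\le(1-\beta)n$, we have $\tau_1:=\tau_0+\lambda<1$.

Consider classes $a\in A$ with directions $v_a$ and real speeds $w_a\ge0$ summing to $W$. Let $y_a(w)=\sum_{j\in H_a}z_j(\tau_0;w)$, which is continuous by Lemma~\ref{lem:mono}. By Brouwer's theorem, the map
\[
w\longmapsto W\,\frac{w+y(w)}{W+\|y(w)\|_1}
\]
has a fixed point. There $w_a\|y\|_1=Wy_a$ for all $a$. If $y\ne0$, every class of positive speed has $y_a>0$, so until time $\tau_0$ it has eaten only from $H_a$. The classes have then eaten mass $W\tau_0=|H|$ from $H$, which forces $y=0$. This contradiction shows that $y=0$.

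Round these speeds up, and increase them further if needed, to integers summing to $W+m=n-gm$. These are the numbers of \emph{base agents} with the directions $v_a$. By Lemma~\ref{lem:mono}, $H$ is exhausted by time $\tau_0$ in every run of PS that includes the base agents.

\emph{Step 3: the test agents under PS.} Draw $s_1,\dots,s_m$ independently and uniformly from $S$. Test class $k$ consists of $g$ agents with direction $v_{s_k}$. There are now $n$ agents in at most $2m$ classes.

Fix $k$. Let $z$ be the vector of masses left at time $\tau_1$ when test class $k$ is deleted; it is independent of $s_k$. Say that another class \emph{threatens} $s\in S$ if the objects to which it gives higher utility than $s$ have total $z$-mass at most $g$.

In this run, the mass eaten outside $H$ by time $\tau_1$ is at most
\[
n\tau_1-|H|=(n-W)\tau_0+\lambda n\le3\lambda n .
\]
So at most $3\lambda n$ types of $S$ are exhausted. At most $2m$ more are partly eaten, because a class stays with a type until it is exhausted. Every untouched type has mass at least one, so each class threatens at most $g+1$ untouched types. The number of threatened types is therefore at most
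\[
3\lambda n+2m+2m(g+1)\le9\lambda n\le0.09|S| .
\]

Now restore class $k$. By Lemma~\ref{lem:mono}, this removes at most $g$ further mass by time $\tau_1$. So another class can eat some of $s_k$ by that time only if it threatens $s_k$. On the other hand, at time $\tau_0$ the remaining objects that class $k$ values at least as much as $s_k$ have mass at most $\ell_m+1/\beta\le g\lambda$. They are all exhausted by time $\tau_1$. Hence, with probability at least $0.91$ over the draw, PS gives every copy of $s_k$ entirely to class $k$.

\emph{Step 4: the test agents under RSD.} Run RSD with the base agents alone. The expected number of objects available at time $1-\lambda$ is $n-(1-\lambda)(n-gm)\le2\lambda n$. So at most $4\lambda n\le0.04|S|$ types have probability greater than $1/2$ of having a copy available then.

Suppose $s_k$ is not one of them. With probability at least $\lambda^g/2$, the base run has no copy of $s_k$ left at time $1-\lambda$, and all members of class $k$ arrive after that time. By Lemma~\ref{lem:mono}, the class then receives no copy in the full run. If the conclusion of Step 3 also holds, the expected number of copies of $s_k$ received by the class is smaller under RSD than under PS by at least $\lambda^g/2$. A single type is a difference of two of the threshold sets in Definition~\ref{def:gap}. So the $\delta_i$ of this class sum to at least $\lambda^g/4$.

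Each class satisfies both conditions with probability at least $0.87$. Some draw therefore has at least $0.87m$ such classes, and $D(F)\ge\alpha\lambda^{\lambda/\alpha}/5$.
\end{proof}

\section{Random Catalogs}

The next bound applies, in particular, to any bounded catalog whose vectors are independently perturbed within small balls. Since $D(F)$ is a supremum over profiles, preferences may be chosen after the catalog is seen.

\begin{proposition}[Smoothed catalogs]\label{prop:random}
Let $d\ge2$ and $n\ge3$. Let $f_1,\dots,f_n\in\B$ be independent, each with density at most $\rho/\vol\B$. With probability at least $1-n^{-3}$,
\[
\frac{\kappa(F)}n\le224\,\rho\,d\Big(\frac{\ln n}n\Big)^{2/(d+1)} .
\]
\end{proposition}
\begin{proof}
Put $\eta=16(\ln n/n)^{2/(d+1)}$, $q=2\rho d\eta$ and $N=\lfloor2d(d+1)(9/\eta)^{(d-1)/2}\rfloor$. We must show $\kappa\le7nq$. As $\rho\ge1$, we may assume $d\eta<1$. The inequality $(d+1)3^{d-1}\le4^{d+1}$ gives $N\ln n\le nq$.

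We first recall the argument of \cite{BI} that every finite $S\subset\B$ has a subset $V$ with $|V|\le N$ and $S\subseteq\conv V+\eta\B$. By comparing volumes, the sphere $2\Sp$ has a $2\sqrt\eta$-net of size at most $2d(1+2/\sqrt\eta)^{d-1}\le2d(9/\eta)^{(d-1)/2}$. Project each net point to its nearest point in $\conv S$. Given $u\in\Sp$, let $x\in S$ maximize $u\cdot x$, and let $y=x+bu\in2\Sp$ with $b\ge1$. Take a net point $y'$ within $2\sqrt\eta$ of $y$, with projection $x'$. Since $(y'-x')\cdot(x-x')\le0$,
\[
u\cdot(x-x')\le(y-x)\cdot(x-x')\le2\sqrt\eta\,\|x-x'\|-\|x-x'\|^2\le\eta .
\]
So the hull of the projections is within $\eta$ of $\conv S$. Each projection lies in the hull of at most $d+1$ points of $S$, and these points form $V$.

If $S$ is in convex position, then $S\setminus V$ lies in the shell $(\conv V+\eta\B)\setminus\conv V$. By Steiner's formula and monotonicity of the intrinsic volumes, this shell has volume at most $((1+\eta)^d-1)\vol\B\le2d\eta\vol\B$.

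There are at most $n^N\le e^{nq}$ choices for the indices of $V$. Fix one and condition on those vectors. The others fall in the shell independently, each with probability at most $q$. By Chernoff's bound, at least $6nq$ of them do so with probability at most $(e/6)^{6nq}\le e^{-4nq}$. Outside an event of probability $e^{-3nq}\le n^{-3}$, we therefore have $\kappa\le N+6nq\le7nq$.
\end{proof}

\begin{corollary}[How many features are too many]\label{cor:threshold}
Let $F$ consist of $n$ independent uniform points of the ball in dimension $d=d(n)\ge2$. Then $D(F)\to0$ in probability if and only if $d\,n^{-2/d}\to0$. In particular, this holds for $d\le2\ln n/\ln\ln n$, and fails for $d\ge(2+\epsilon)\ln n/\ln\ln n$ with any fixed $\epsilon>0$.
\end{corollary}
\begin{proof}
Let $\xi=d\,n^{-2/d}$, and suppose $\xi\to0$. Where $d<\ln\ln n$, the bound of Proposition~\ref{prop:random} tends to zero directly. Where $d\ge\ln\ln n$,
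\[
d(\ln n/n)^{2/(d+1)}=\xi^{d/(d+1)}d^{1/(d+1)}(\ln n)^{2/(d+1)}\le2e^2\xi^{d/(d+1)}\to0 .
\]
Now apply Theorem~\ref{thm:main}(1).

Conversely, suppose $\xi\ge c$ along a subsequence, with $0<c\le1$. Then $d\to\infty$ and $n\le(d/c)^{d/2}$. Each point has norm at least $1-c/(4d)$ with probability at least $1-e^{-c/4}$. Such a point $x$ is a vertex of $\conv F$ unless another point lies in the cap $\{y\in\B:y\cdot x\ge\|x\|^2\}$. This cap lies within distance $\sqrt{c/(2d)}$ of $x$, so it contains another point with probability at most $n(c/(2d))^{d/2}\le2^{-d/2}$. By the law of large numbers and Markov's inequality, $\kappa\ge(1-e^{-c/4})n/2$ with probability tending to one. Apply Theorem~\ref{thm:main}(2).
\end{proof}

\section{The Large-Market Limit}\label{sec:limit}

Now fix $d\ge2$. Consider a sequence of markets with features in $\B$, in which the empirical distributions of the $f_j$ and of the $u_i$ converge weakly to $\mu$ and $\nu$.

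\subsection{Serial Plans}

\begin{definition}[Serial plan]
A probability measure $\gamma$ on $[0,1]\times\Sp\times\B$ is serial if any two points $(t,u,x)$ and $(t',u',x')$ of its support with $t<t'$ satisfy $u\cdot x\ge u\cdot x'$. It is a serial plan for $(\nu,\mu)$ if, in addition, $(t,u)$ has law $dt\otimes\nu$ and $x$ has law $\mu$.
\end{definition}

Given a serial plan, let $K_t$ be the convex hull of all $x'$ that appear in its support with a time $t'\ge t$. These sets are nonempty, compact and decreasing, and $K_t=\bigcap_{s<t}K_s$ for $t>0$. Define
\[
h_t(u)=\max_{x\in K_t}u\cdot x,\qquad\tau(x)=\max\{t:x\in K_t\}\quad(x\in K_0).
\]
Here $K_0$ is the convex hull of the support of $\mu$. The mean width of $K_t$ is monotone in $t$. So $K_t$ is continuous in Hausdorff distance, and $h$ is jointly continuous, outside a countable set of times. A support point satisfies $h_{t'}(u)\le u\cdot x\le h_t(u)$ for all $t'>t$. Consequently,
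\begin{equation}\label{eq:plan}
x\in K_t\quad\text{and}\quad u\cdot x=h_t(u)\qquad\gamma\text{-almost surely.}
\end{equation}

\begin{lemma}[Uniqueness of utilities]\label{lem:unique}
Suppose $\mu$ has a density on $\R^d$ or $\nu$ has a density on $\Sp$. Then all serial plans for $(\nu,\mu)$ have the same function $h$, up to a null set of $dt\otimes\nu$.
\end{lemma}
\begin{proof}
Take two plans, and mark the objects of the second with primes. Couple them as $(T,U,X)$ and $(T,U,X')$. Define
\[
G=\{h_T(U)>h'_T(U)\},\qquad A=\{x:\tau(x)>\tau'(x)\},\qquad\Phi(x)=(2-\tau'(x))\one_A(x).
\]
On $G$, \eqref{eq:plan} gives $X\in K_T\setminus K'_T$. So $X\in A$ and $\tau'(X)<T\le\tau'(X')$, whence $\Phi(X)>\Phi(X')$.

We claim that off $G$, almost surely $X=X'$ or $X'\notin A$. In either case $\Phi(X)\ge\Phi(X')$. Since $X$ and $X'$ have the same law, the claim forces $\Pr(G)=0$, and the lemma follows by symmetry.

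Suppose $\nu$ has a density. If $h_T(U)<h'_T(U)$, then $X'\in K'_T\setminus K_T$, so $X'\notin A$. For the case of equality, recall that two convex functions are differentiable with equal gradients at almost every point where they agree. For support functions, homogeneity makes this true almost everywhere on $\Sp$. By \eqref{eq:plan}, it gives $X=\nabla h_T(U)=\nabla h'_T(U)=X'$.

Suppose instead that $\mu$ has a density. Almost surely, $X'$ avoids the boundaries of all $K_q$ with $q$ rational. If $X'\in A$, then $\tau(X')>\tau'(X')\ge T$. So $X'$ is an interior point of $K_q\subseteq K_T$ for some rational $q>T$. Hence $h_T(U)>U\cdot X'=h'_T(U)$, and $G$ holds.
\end{proof}

\begin{theorem}[Limiting utilities]\label{thm:limit}
Suppose $\mu$ or $\nu$ has a density. A serial plan for $(\nu,\mu)$ exists. Fix any one, and let $x_i$ be the feature vector that agent $i$ receives under RSD. Then
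\begin{equation}\label{eq:conv}
\frac1n\sum_i\big|u_i\cdot x_i-h_{t_i}(u_i)\big|\to0\qquad\text{almost surely.}
\end{equation}
Moreover, with $V(u)=\int_0^1h_t(u)\,dt$, both $Q=R$ and $Q=P$ satisfy
\[
\frac1n\sum_i\Big|\sum_jQ_{ij}\,u_i\cdot f_j-V(u_i)\Big|\to0 .
\]
\end{theorem}
\begin{proof}
For RSD, let $\gamma_n$ be the empirical distribution of the triples $(t_i,u_i,x_i)$. For PS, let $\gamma_n$ be the law of $(t,u_i,f_{p_i(t)})$ with $i$ and $t$ independent and uniform. Both measures are serial. Their $x$-marginals tend to $\mu$, and their $(t,u)$-marginals tend to $dt\otimes\nu$. For RSD the latter holds almost surely, by Hoeffding's inequality and the Borel--Cantelli lemma applied to a countable dense set of test functions.

Each support point of a weak limit is a limit of support points, so weak limits of serial measures are serial. By compactness, every subsequence of $(\gamma_n)$ has a further subsequence converging to a serial plan for $(\nu,\mu)$. This proves existence.

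The function $|u\cdot x-h_t(u)|$ is bounded, and is continuous outside a countable set of times. By Lemma~\ref{lem:unique} and \eqref{eq:plan}, it vanishes almost surely under every such limit. So its integral against $\gamma_n$ tends to zero. For RSD this is \eqref{eq:conv}. The last statement follows from the triangle inequality, after taking expectations in the case of RSD.
\end{proof}

When preferences have a density, expected linear utilities thus agree in the limit for every catalog, including those that fail the criterion of Theorem~\ref{thm:main}.

\subsection{Gauss Curvature Flow}

We use the following known result. Let $\Omega$ be a convex body whose boundary is smooth with positive curvature. Move the boundary inward with normal speed equal to a fixed positive multiple of its Gauss curvature. The solution stays smooth and positively curved until it shrinks to a point, by \cite{GH} for $d=2$ and \cite{Tso} in general. Rescaled to constant volume, it converges to a ball \cite{GH,Andrews,GN,BCD}.

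Take the multiple to be $\vol\Omega/\mathrm{area}(\Sp)$, and call the solution $\Omega_t$. The total Gauss curvature is $\mathrm{area}(\Sp)$, so $\vol\Omega_t=(1-t)\vol\Omega$, and the flow ends at $t=1$.

\begin{theorem}[Serial dictatorship follows Gauss curvature flow]\label{thm:flow}
Let $\mu$ be uniform on such a body $\Omega\subseteq\B$, and let $\nu$ be uniform on $\Sp$. For each $t\in(0,1)$, the convex hull of the objects left after $\lfloor tn\rfloor$ picks of RSD converges almost surely to $\Omega_t$ in Hausdorff distance. The limiting utility under both RSD and PS is $V(u)=\int_0^1\max_{x\in\Omega_t}u\cdot x\,dt$.
\end{theorem}
\begin{proof}
Let $x(t,u)$ be the boundary point of $\Omega_t$ with outer normal $u$. This is a smooth bijection from $(0,1)\times\Sp$ onto the interior of $\Omega$ minus a point. Its Jacobian is the normal speed divided by the Gauss curvature, which is constant. It therefore carries $dt\otimes\nu$ to $\mu$. The bodies are nested, so the law of $(t,u,x(t,u))$ is a serial plan, with $K_t=\Omega_t$. Theorem~\ref{thm:limit} gives the formula for $V$.

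Let $g_t$ be the support function of the objects available at time $t$. It is nonincreasing in $t$ and $1$-Lipschitz in $u$, and $g_{t_i}(u_i)=u_i\cdot x_i$. Fix $u$ and a small $\epsilon>0$. A positive limiting fraction of agents have directions within $\epsilon$ of $u$ and arrive in $(t-\epsilon,t)$. By \eqref{eq:conv}, for large $n$ one of them has $g_{t_i}(u_i)\le h_{t_i}(u_i)+\epsilon$. Hence $g_t(u)\le h_{t-\epsilon}(u)+3\epsilon$. Agents arriving in $(t,t+\epsilon)$ likewise give $g_t(u)\ge h_{t+\epsilon}(u)-3\epsilon$.

Since $h$ is continuous, $g_t\to h_t$ pointwise, and uniformly by the Lipschitz bound. This is Hausdorff convergence at time $t$. Finally, the $\lfloor tn\rfloor$th arrival time tends to $t$, and monotonicity transfers the conclusion.
\end{proof}

In such a market, the last objects to be chosen fill an approximately round ball in feature space, whatever the initial shape $\Omega$. Here the limits are taken in the order $n\to\infty$, then $t\to1$.

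\section{Illustrations}\label{sec:examples}

\subsection{Similar Objects Are Not Copies}\label{sec:cylinder}

\begin{proposition}
There is a sequence of markets with three features, bounded catalogs and convergent empirical distributions, in which one ninth of the agents have expected utility at least $0.6-o(1)$ under RSD and at most $0.5$ under PS.
\end{proposition}
\begin{proof}
Let $k$ be a multiple of four, and let $a_1,\dots,a_k$ be equally spaced on the unit circle. The catalog has an upper object $(a_l,1)$ and a lower object $(a_l,0)$ for each $l$, and $k/4$ copies of the origin. For each $l$, two local agents have direction proportional to $(a_l,\epsilon)$, where $0<\epsilon<1-\cos(2\pi/k)$. They rank their own upper object first and their own lower object second. Another $k/4$ vertical agents have direction $(0,0,1)$. Thus $n=9k/4$.

In PS, the local agents ensure that every upper object is exhausted by time $1/2$. So a vertical agent has utility at most $0.5$.

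In RSD without vertical agents, the number of upper objects available at time $0.6$ is binomial with mean $0.16k$. The number of vertical arrivals by then is binomial with mean $0.15k$. By Lemma~\ref{lem:mono}, restoring these agents removes exactly that many further objects. So with probability tending to one, an upper object is still available at time $0.6$, and every vertical agent arriving earlier obtains utility one.
\end{proof}

After scaling into $\B$, this shows that Theorem~\ref{thm:limit} fails if neither side has a density.

\subsection{Comparison with the Spectral Sort}

Draw all features uniformly from $\B$ and all directions uniformly from $\Sp$, independently. A uniformly random assignment has limiting utility zero, so utilities are also gains over the disagreement point of \cite{Aldridge}. Here $\Omega_t=(1-t)^{1/d}\B$, and RSD has limiting utility $V\equiv d/(d+1)$. No assignment has a larger limiting average, because $u_i\cdot f_j\le\|f_j\|$ and $\E\|f_j\|=d/(d+1)$.

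Now sort both sides along any unit vector $v$ computed from the catalog. Given the catalog and the scores $u_i\cdot v$, the components of the $u_i$ orthogonal to $v$ have mean zero. By Cauchy--Schwarz, the expected average utility given the catalog is at most
\[
\frac1{\sqrt d}\Big(\frac1n\sum_j(f_j\cdot v)^2\Big)^{1/2}\longrightarrow\frac1{\sqrt{d(d+2)}} .
\]
This market has no dominant singular direction, so it lies outside the regime for which the sort was designed. RSD is asymptotically optimal in it.

\section{Conclusion}

We asked when features can play the role that copies play in large-market theory. For the equivalence of RSD and PS, they can exactly when no fixed fraction of the catalog is in convex position. Random catalogs in a ball meet this condition up to about $2\ln n/\ln\ln n$ features. In fixed dimension, a density on either side of the market determines the limiting utilities, and in the uniform case serial dictatorship wears the catalog down by Gauss curvature flow.

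\subsection{Limitations and Future Work}

Our guarantees are averages over agents. They compare RSD with PS, whose efficiency is ordinal, and they do not in general imply optimal Nash social welfare. The constant in Theorem~\ref{thm:main}(2) is very small, and the bound of Proposition~\ref{prop:random} is informative only in very large markets. We prove no rate for Theorem~\ref{thm:limit}. We also leave open whether the constant gap in linear utility of Section~\ref{sec:cylinder} can occur with two features.

\end{document}
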